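# Bounding the Settling Time of Time-Invariant Generalized Reach-Avoid Tasks on Bounded Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a generalized reach-avoid (GRA) task need not be monotone in the horizon, and it can oscillate forever. We study its long-horizon behavior for time-invariant systems and tasks whose outcome is undecided only on a bounded subset of $\mathbb R^n$. We prove that a margin $\eta$ in control authority, with a matching margin in the task data, outweighs any difference between two horizons longer than $O(\eta^{-n}\log(1/\eta))$. The exponent is optimal, and the Hamiltonian need be neither convex nor coercive. We then vary either the size of an additive isotropic input or the actuator bound of a system with a contracting linear tracking controller. Outside a countable set of parameters, which does not depend on the task, every such value function converges almost everywhere to a stationary solution. For Lipschitz data and almost every parameter, the $L^1$ error at horizon $T$ is $O((\log T/T)^{1/n})$. Examples show that neither the exceptional parameters nor the exceptional states can be removed.

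## I. Introduction

In Hamilton-Jacobi reachability (HJR), an infinite-horizon guarantee is usually obtained by integrating a Hamilton-Jacobi partial differential equation (HJ-PDE) until its solution stops changing. For time-invariant reach, avoid, and reach-avoid tasks [2], [3], this is justified by monotonicity: extra time always helps the same player.

Hirsch, Sharpless, Lee, and Herbert [1] recently unified the finite-horizon tasks of HJR into the GRA task. Besides a target function $r$ and a constraint function $q$, this task has a free terminal set function $\ell$. They showed that varying $\ell$ produces all sufficiently regular solutions of the HJ-PDE, and that $\ell$ lets one attach a downstream task. This freedom costs the monotonicity. Being in a set at exactly time $T$ may be possible for some arbitrarily large $T$ and impossible for others.

We therefore ask the following questions:

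- Does the GRA value function have a limit as the horizon grows?
- For how long can the exact horizon matter in a way that survives a small change in the model?

These questions also concern existing algorithms, since a warm-started HJR computation is a GRA task whose $\ell$ is the initial guess. For the avoid task, convergence is known when the guess lies above the infinite-horizon value [4]. For general guesses, the limiting guarantees in [4]–[6] presuppose convergence. Discounting restores convergence from any guess [7], but it changes the PDE and erases the dependence on $\ell$.

Large-time convergence of HJ-PDEs has been studied for convex Hamiltonians [8], for classes of nonconvex ones [9], [10], and with obstacles [11]. These results use convexity or a structural substitute for it, together with equicontinuity in space. Neither is available in HJR, where infinite-horizon value functions can be discontinuous.

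Our approach is to compare two games, one slightly more favorable to the controller. The stronger controller follows a play of the weaker game, as in the control with a guide of Krasovskii and Subbotin [13]. It changes the duration of that play by repeating loops, as in pumping arguments for finite automata, and by rescaling time, in the spirit of [14]. The main work is to count how much duration can be gained when only a few loops can be repeated. Passing from a strict comparison to a statement for all but countably many parameters follows an idea used by Colonius and Kliemann for control sets of one-player systems [12].

**Primary contributions** (for time-invariant problems confined to a bounded region):

- We prove a comparison principle between different horizons, with an explicit settling time (Theorem 1). This time is optimal up to a logarithm (Proposition 1).
- We extend the comparison to families of systems that satisfy a tracking condition, including stabilizable linear systems with a varying actuator bound (Theorem 2).
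- For these families, we prove almost-everywhere convergence outside a countable set of parameters (Corollary 1). For Lipschitz data, we obtain a rate at almost every parameter (Corollary 2).

**Content of each section:** Section II recalls the facts we use from [1]. Section III defines confined tasks and shows how convergence can fail. Section IV contains the main results, and Section V gives examples. The longer proofs are in the appendix.

**Notation:** $B(x;R)$ is the open Euclidean ball, and $a_+:=\max\{a,0\}$. For $x\in\mathbb R^2$, we write $x^\perp:=(-x_2,x_1)$, and $O_t$ denotes rotation by the angle $t$. Sub-solutions and super-solutions are meant in the viscosity sense.

## II. Setup and Background

### A. Dynamics and value functions

We consider $\dot{\mathrm x}=f(\mathrm x,\mathrm u,\mathrm d)$ on $\mathbb R^n$, with inputs in compact sets $\mathcal U$ and $\mathcal D$. The map $f$ is continuous. Uniformly in the inputs, it is locally Lipschitz and of at most linear growth in $x$. Its Hamiltonian is
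$$H(x,p):=\max_{u\in\mathcal U}\min_{d\in\mathcal D}\,p\cdot f(x,u,d).$$

Let $r,q,\ell:\mathbb R^n\to\mathbb R$ be continuous. The GRA performance functional with horizon $T\ge0$ is
$$J(\mathrm x;T):=\max\Big\{\max_{s\in[0,T]}\min\big\{r(\mathrm x(s)),\min_{\tau\in[0,s]}q(\mathrm x(\tau))\big\},\ \min\big\{\ell(\mathrm x(T)),\min_{\tau\in[0,T]}q(\mathrm x(\tau))\big\}\Big\}.\tag{1}$$
Replacing $r$ by $\min\{r,q\}$ and $\ell$ by $\min\{q,\max\{r,\ell\}\}$ does not change $J$, so we assume $r\le\ell\le q$. We study
$$W(x,T):=\inf_\delta\sup_{\mathrm u}J\big(\mathrm x^{\mathrm u,\delta(\mathrm u)}_{x,0};T\big),$$
where $\mathrm u$ ranges over measurable controls and $\delta$ over non-anticipative strategies. In the notation of [1], this is $V_{\rm GRA}[r,q,\ell;T](x,0)$.

### B. The HJ-PDE

With $t$ denoting the horizon, the canonical HJ-PDE of [1] reads
$$\max\big\{v-q,\ \min\{v-r,\ \partial_tv-H(x,\nabla_xv)\}\big\}=0.\tag{2}$$
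We write $W=W[H;r,q,\ell]$ and use three facts. The first is Theorems 2 and 3 of [1], the second is Corollary 1 of [1], and the third is immediate from (1).

- **(F1)** $W$ is the unique continuous solution of (2) with $W(\cdot,0)=\ell$. If $w$ is continuous on $\mathbb R^n\times[0,b]$, is a sub-solution for $0<t<b$, and satisfies $w(\cdot,0)\le\ell$, then $w\le W$.
- **(F2)** $W(\cdot,t+h)=W[H;r,q,W(\cdot,t)](\cdot,h)$.
- **(F3)** We have $r\le W\le q$. The map $(r,q,\ell)\mapsto W$ is nondecreasing and $1$-Lipschitz in the supremum norm. If $\sigma$ is continuous and nondecreasing, then $\sigma\circ W=W[H;\sigma\circ r,\sigma\circ q,\sigma\circ\ell]$.

The **dual** of $H$ is $\tilde H(x,p):=-H(x,-p)$. We set
$$W[\tilde H;r,q,\ell]:=-W[H;-q,-r,-\ell].\tag{3}$$
Since $r\le q$, the left side of (2) is the median of its three arguments. The median is odd, so (F1)–(F3) also hold for $\tilde H$.

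We call a Hamiltonian **admissible** if it or its dual comes from a system as above. Admissible Hamiltonians are positively homogeneous in $p$. If $H$ is admissible, so is $H+\kappa\|p\|$ for every $\kappa\in\mathbb R$: one gives an additive input of norm at most $|\kappa|$ to the appropriate player.

## III. Confined GRA Tasks

### A. Definition

Fix $R>0$ and let $\Omega:=B(0;R)$.

**Definition 1.** A **confined instance** is a triple $(r,q,\ell)$ of bounded, uniformly continuous functions with $r\le\ell\le q$ on $\mathbb R^n$ and $r=q$ outside $\Omega$.

The score of a confined instance is decided once the trajectory leaves $\Omega$, because the term of (1) at the exit time dominates all later terms. Thus $W$ on $\bar\Omega$ depends only on the data on $\bar\Omega$, and it does so in a $1$-Lipschitz way.

**Remark 1.** Suppose $q(x)\to-\infty$ as $\|x\|\to\infty$, as for the signed distance to a bounded safe region. Here we may allow $r\equiv-\infty$. Taking the maximum of each of $r,q,\ell$ with a constant $c$ gives a confined instance, for large $R$, whose value is $\max\{W,c\}$. Our results therefore cover every such task at every level $c$. ∎

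### B. Why convergence can only be generic

**Counter-Example 1.** Let $e_1,e_2,\dots$ be distinct points of $(0,1)$, possibly dense. For $e\in[0,1]$ and $a\ge0$, set
$$g(e):=e+\sum_{k:\,e_k<e}2^{-k},\qquad\beta(a):=\sup\{e\in[0,1]\mid g(e)\le a\}.$$
Then $\beta$ is $1$-Lipschitz and equals $e_k$ on $I_k:=[g(e_k),g(e_k)+2^{-k}]\subset(0,2]$. In the plane, consider
$$H_\kappa(x,p):=p\cdot x^\perp-\beta(\|x\|)\|p\|+\kappa\|p\|.$$
This is the Hamiltonian of $\dot{\mathrm x}=\mathrm x^\perp+(\kappa-\beta)_+\mathrm u+(\beta-\kappa)_+\mathrm d$, with both inputs in the closed unit disc.

Let $\chi(x):=\min\{1,(3-\|x\|)_+\}$ and $(r,q,\ell):=(-3\chi,3\chi,x_1\chi)$. If $\kappa=e_k$ and $\|x\|\in I_k$, neither input has any effect, so $W(x,T)=(O_Tx)_1$. For each $\kappa=e_k$, this one instance thus fails to converge on a whole annulus. ∎

## IV. Long-Horizon Properties of the GRA Value Function

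### A. Comparison between different horizons

We use the bounds
$$|H(x,p)|\le M\|p\|,\qquad|H(x,p)-H(y,p)|\le L\|x-y\|\|p\|\qquad(x,y\in\Omega).\tag{4}$$
Every admissible Hamiltonian satisfies them for all sufficiently large $M$ and $L$.

**Theorem 1 (Settling time).** *Let $0<\eta\le M\le LR$ and $0<\rho\le\eta/(2L)$. For $i=1,2$, let $H_i$ be admissible and satisfy (4), let $(r_i,q_i,\ell_i)$ be a confined instance, and let $W_i:=W[H_i;r_i,q_i,\ell_i]$. Assume that*

*(i) $H_1(x,p)+\eta\|p\|\le H_2(x,p)$ for all $x\in\Omega$ and $p\in\mathbb R^n$;*

*(ii) $r_1(y)\le r_2(x)$, $q_1(y)\le q_2(x)$, and $\ell_1(y)\le\ell_2(x)$ whenever $\|x-y\|\le\rho$.*

*Then $W_1(y,s)\le W_2(x,t)$ whenever $\|x-y\|\le\rho$ and $s,t\ge T_0$, where*
$$T_0:=48\Big(\frac{3\sqrt n\,R}{\rho}\Big)^n\,\frac\rho\eta\,\log\frac{3M}\eta.$$

*Proof.* We transport a violation to shorter horizons while shrinking $|t-s|$, until a rescaling of time rules it out. See Appendices A and B. ∎

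The usual comparison principle requires $s=t$. Here the two horizons are unrelated, and either may be the longer one. For fixed $M,L,R$ and $\rho=\eta/(2L)$, we have $T_0=O(\eta^{-n}\log(1/\eta))$.

By contrast, discretizing $\Omega$ into $N\asymp\eta^{-n}$ cells and waiting for the winning set to repeat gives a bound of order $2^N$. The next result shows that the nearly linear dependence on $N$ in Theorem 1 is necessary.

**Proposition 1 (Optimality).** *There is $c_n>0$, depending only on $n$, with the following property. Let the constants be as in Theorem 1, with $M\ge2\eta$ and $\rho\le c_nR$. Then the theorem is false if $T_0$ is replaced by $c_n(R/\rho)^n\rho/\eta$.*

*Proof.* Place a cubic grid of spacing $10\rho$ in a cube of side $R/\sqrt n$ centered at the origin, with $N_\Gamma\ge(R/(10\sqrt n\rho))^n$ vertices. For small $c_n$, we have $N_\Gamma\ge5$ and $2\rho<R/2$. Let $\Gamma$ be a simple grid path through all the vertices, from $a$ to $b$. Set
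$$q_1:=(2\rho-\operatorname{dist}(\cdot,\Gamma))_+,\qquad r_1=\ell_1:=(2\rho-\|\cdot-b\|)_+.$$
These functions are $1$-Lipschitz. Add $\rho$ to each of them to obtain the second instance, and let $H_1=\eta\|p\|$ and $H_2=2\eta\|p\|$. The hypotheses of Theorem 1 hold. Following $\Gamma$ gives $W_1(a,s)=2\rho$ for all large $s$.

To score more than $\rho$ in the second game, a trajectory from $a$ must reach $B(b;2\rho)$ within the open $2\rho$-neighborhood of $\Gamma$. The neighborhoods of nonconsecutive edges are at least $6\rho$ apart. By connectedness, the trajectory meets the neighborhood of every edge, so its length is at least $6\rho(\lfloor N_\Gamma/2\rfloor-1)\ge\rho N_\Gamma$. Hence $W_2(a,t)\le\rho$ for $t<\rho N_\Gamma/(2\eta)$. ∎

### B. Families of systems

Hypothesis (i) gives the controller extra authority in every direction. We now allow the extra authority to act only through the existing actuators.

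**Definition 2.** Let $I$ be a compact interval. Admissible Hamiltonians $(H_\kappa)_{\kappa\in I}$ form a **tracking family** if (4) holds uniformly in $\kappa$, and there are a symmetric matrix $P\succ0$ and $\alpha,\gamma>0$ such that
$$H_\kappa(x+z,Pz)+\alpha\|z\|^2\le H_{\kappa'}(x,Pz)\tag{5}$$
whenever $x,x+z\in\Omega$ and $\gamma\|z\|\le\kappa'-\kappa$.

There are two main cases.

**(a) Isotropic inputs.** Let $H_\kappa=H+\kappa\|p\|$, where $H$ is any admissible Hamiltonian. By (4), inequality (5) holds with $P$ the identity, $\alpha=1$, and $\gamma=L+1$. Negative $\kappa$ represents an additional disturbance.

**(b) Actuator bounds.** Let $\dot{\mathrm x}=g(\mathrm x,\mathrm d)+B\mathrm u$ with $\|\mathrm u\|\le\kappa$. Suppose there are a gain $K$, a matrix $P\succ0$, and $\alpha>0$ such that
$$Pz\cdot\big(g(x+z,d)-g(x,d)-BKz\big)\le-\alpha\|z\|^2\quad\text{for all }x,z,d.$$
Since $H_\kappa(x,p)=\min_dp\cdot g(x,d)+\kappa\|B^\top p\|$, inequality (5) holds with $\gamma=\|K\|+1$. By Lyapunov's theorem, this includes $g(x,d)=Ax+Ed$ for every stabilizable pair $(A,B)$.

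For a fixed instance, we write $W^\kappa:=W[H_\kappa;r,q,\ell]$.

**Theorem 2 (Settling time in a family).** *For each tracking family there is $C\ge2$ such that the following holds. Let $(r,q,\ell)$ be a confined instance, and let $\omega$ be a common nondecreasing modulus of continuity of its three functions. If $\kappa,\kappa'\in I$ and $0<\eta\le\min\{\kappa'-\kappa,1/C\}$, then*
$$W^\kappa(y,s)\le W^{\kappa'}(x,t)+2\omega(C\eta)$$
*whenever $\|x-y\|\le\eta/C$ and $s,t\ge C\eta^{-n}\log(1/\eta)$.*

*Proof.* Condition (5) converts the parameter margin into an isotropic margin of the same order, to which Theorem 1 applies. See Appendix C. ∎

The exponent $n$ is again optimal, by the first instance of Proposition 1 with $H_\kappa=\kappa\|p\|$ and $\rho=2C\eta$.

### C. The infinite-horizon limit

Define
$$\overline W^\kappa(x):=\limsup_{y\to x,\ T\to\infty}W^\kappa(y,T),\qquad\underline W^\kappa(x):=\liminf_{y\to x,\ T\to\infty}W^\kappa(y,T).$$
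The stationary form of (2) is
$$\max\big\{v-q,\ \min\{v-r,\ -H_\kappa(x,\nabla v)\}\big\}=0.\tag{6}$$
A bounded, possibly discontinuous function solves (6) if its upper semi-continuous envelope is a sub-solution and its lower semi-continuous envelope is a super-solution.

**Corollary 1 (Generic convergence).** *For each tracking family there is a countable set $Z\subset I$ such that, for every $\kappa\in I\setminus Z$ and every confined instance, $\overline W^\kappa=\underline W^\kappa$ almost everywhere and $\underline W^\kappa$ solves (6). In particular, $W^\kappa(\cdot,T)\to\underline W^\kappa$ almost everywhere and in $L^1(\Omega)$.*

*Proof.* Letting $\eta\to0$ in Theorem 2 gives
$$\underline W^\kappa\le\overline W^\kappa\le\underline W^{\kappa'}\qquad(\kappa<\kappa').\tag{7}$$
Choose a countable collection of confined instances that is dense among them in the supremum norm on $\bar\Omega$. Choose also a countable base of nonempty open sets $U\subset\Omega$. For each chosen instance and each $U$, the functions
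$$\kappa\mapsto\int_\Omega\overline W^\kappa,\qquad\kappa\mapsto\sup_U\overline W^\kappa,\qquad\kappa\mapsto\inf_U\overline W^\kappa$$
are nondecreasing. Let $Z$ consist of all their discontinuities and the endpoints of $I$.

Fix $\kappa\notin Z$. Approaching $\kappa$ from below in (7) yields
$$\int_\Omega\overline W^\kappa=\int_\Omega\underline W^\kappa,\qquad\sup_U\overline W^\kappa=\sup_U\underline W^\kappa,\qquad\inf_U\overline W^\kappa=\inf_U\underline W^\kappa.$$
Both $\overline W^\kappa$ and $\underline W^\kappa$ are $1$-Lipschitz in the data on $\bar\Omega$, so these identities extend to every confined instance.

The first identity gives equality almost everywhere in $\Omega$. The other two show that, in $\Omega$, $\overline W^\kappa$ is the upper envelope of $\underline W^\kappa$ and $\underline W^\kappa$ is the lower envelope of $\overline W^\kappa$. At points outside $\Omega$, both functions equal $q$ and are continuous, since they lie between $r$ and $q$.

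Finally, the upper half-relaxed limit of uniformly bounded sub-solutions is a sub-solution, and likewise for super-solutions [15, Ch. V]. Applied to the time translates of $W^\kappa$, this shows that $\overline W^\kappa$ is a sub-solution and $\underline W^\kappa$ a super-solution of (6). ∎

In cases (a) and (b), a countable union over $R$ and $I$ gives a single exceptional set for all confined instances. By Counter-Example 1, this set can be forced to contain any given countable subset of $(0,1)$.

**Corollary 2 (Rate).** *Fix a tracking family and a confined instance with Lipschitz data. For almost every $\kappa\in I$,*
$$\int_\Omega\ \sup_{t\ge T}\big|W^\kappa(x,t)-\underline W^\kappa(x)\big|\,dx=O\Big(\big(\log T/T\big)^{1/n}\Big)\quad\text{as }T\to\infty.$$

*Proof.* Let $\Lambda$ be a Lipschitz constant of the data. Let $\kappa$ be an interior point of $I$ at which the monotone function $\Psi(\kappa):=\int_\Omega\overline W^\kappa$ is differentiable. Set $\eta:=(C\log T/T)^{1/n}$.

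For large $T$ we have $T\ge C\eta^{-n}\log(1/\eta)$. Theorem 2, applied on each side of $\kappa$, then gives
$$\overline W^{\kappa-\eta}-2\Lambda C\eta\ \le\ W^\kappa(\cdot,t)\ \le\ \overline W^{\kappa+\eta}+2\Lambda C\eta\qquad(t\ge T).$$
By (7), $\underline W^\kappa$ lies between the same bounds. The integral is therefore at most $\Psi(\kappa+\eta)-\Psi(\kappa-\eta)+4\Lambda C\eta|\Omega|=O(\eta)$. ∎

## V. Examples

### A. Example 1: warm starts

Consider the double integrator $\dot{\mathrm x}_1=\mathrm x_2+\mathrm d$, $\dot{\mathrm x}_2=\mathrm u$ used in [4], with $|\mathrm u|\le\kappa$. Take a bounded safe region with signed distance function $q$. This system falls under case (b).

By Corollary 1 and Remark 1, for all but countably many $\kappa$, the undiscounted avoid PDE converges almost everywhere, in $[-\infty,\infty)$, from every continuous initial guess. The guess need not be ordered with respect to any stationary solution.

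### B. Example 2: exceptional states

In $\mathbb R^3$, let $\dot{\mathrm x}=A\mathrm x+\mathrm u$, where $Ax=(-x_2,x_1,x_3)$ and $\|\mathrm u\|\le\kappa\le1$. Take $r\equiv-\infty$, $q=10-\|x\|$, and $\ell=\min\{q,x_1+x_3\}$. Start from $x^\kappa:=(1,0,-\kappa)$.

The control that maximizes $\mathrm x_1(T)+\mathrm x_3(T)$ has norm $\kappa$ and direction $e^{A^\top\tau}(1,0,1)$, where $\tau$ is the remaining time. Its planar part has norm at most $\kappa e^{-\tau}$, and its third component is within $\kappa e^{-2\tau}/2$ of $\kappa$. Its trajectory thus satisfies $\|(\mathrm x_1,\mathrm x_2)\|\le2$ and $|\mathrm x_3+\kappa|\le1/2$. The constraint is inactive along it, so
$$W^\kappa(x^\kappa,T)=\cos T-\kappa+\kappa\int_0^T\big(\sqrt{1+e^{2\tau}}-e^\tau\big)\,d\tau.$$
The integral converges, so the value oscillates for every $\kappa\in(0,1]$. Truncation at $c=-3$ as in Remark 1 does not affect it. Hence "almost everywhere" cannot be replaced by "everywhere" in Corollary 1.

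### C. Example 3: periodic dynamics and unbounded regions

Let $g(y):=(\sin\pi y_1,-y_2)$ and $|\kappa|<1$, and consider
$$\dot{\mathrm x}=\pi\mathrm x^\perp+O_{\pi t}\,g(O_{-\pi t}\mathrm x)+\kappa\mathrm w,\qquad\|\mathrm w\|\le1,$$
where either player may choose $\mathrm w$. Since $g$ is odd, the dynamics have period $1$.

In the coordinates $y=O_{-\pi t}x$, the box $[\frac12,\frac32]\times[-1,1]$ is invariant under all inputs. For the instance of Counter-Example 1, it follows that $(-1)^kW(x,k)\ge\frac12$ on this box for all $k\in\mathbb N$. Without time invariance, convergence can thus fail for an interval of parameters, even along multiples of the period.

Confinement cannot be dropped either. On $\mathbb R$, let $\dot{\mathrm x}=1+\kappa\mathrm w$, $r\equiv-1$, $q\equiv1$, and $\ell(x)=\sin\log\log(3+x^2)$. For every $x$ and $|\kappa|<1$, we have $W(x,T)-\sin\log\log T^2\to0$.

## VI. Scope and Limitations

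Theorem 1 and Proposition 1 differ by a factor of order $\log(3M/\eta)$, and we do not know whether this factor is necessary. The lower bound uses instances that depend on $\eta$. It does not show that the rate in Corollary 2 is optimal for a fixed instance.

The results concern exact solutions rather than numerical schemes. They do not decide whether a given parameter is exceptional, nor do they identify which solution of (6) is selected by $\ell$. For underactuated systems outside case (b), condition (5) must be checked separately, although case (a) is always available.

## VII. Conclusion

The terminal set function makes the GRA value sensitive to the exact horizon. For confined, time-invariant tasks, a margin of order $\eta$ absorbs this sensitivity after a time of order $\eta^{-n}$, up to a logarithm. Along tracking families, an infinite-horizon GRA value therefore exists almost everywhere for all but countably many parameters, without discounting.

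## Appendix

### A. Two comparison lemmas

We assume the hypotheses of Theorem 1 here and in Appendix B.

**Lemma 1.** *Let $s_0\ge0$ and $\lambda>0$. Let $z:[0,b]\to\mathbb R^n$ be affine, with $\|z\|\le\rho$ and $\|\dot z\|+M|\lambda-1|\le\eta/2$. Then*
$$w(x,t):=W_1(x+z(t),s_0+\lambda t)$$
*satisfies $w\le q_2$ and is a sub-solution of (2) for $(H_2,r_2,q_2)$.*

*Proof.* Write $y=x+z(t)$. We have $w(x,t)\le q_1(y)\le q_2(x)$.

Let $w-\varphi$ have a local maximum at $(x,t)$, where $\varphi\in C^1$ and $0<t<b$. If $w(x,t)\le r_2(x)$, there is nothing more to prove. Otherwise,
$$r_1(y)\le r_2(x)<w(x,t)\le q_1(y)\le q_2(x),$$
so $x,y\in\Omega$. Let $p=\nabla_x\varphi(x,t)$. After an affine change of variables, the sub-solution property of $W_1$ gives $\partial_t\varphi-\dot z\cdot p\le\lambda H_1(y,p)$. By (4) and (i),
$$\partial_t\varphi\le H_1(x,p)+\big(\|\dot z\|+M|\lambda-1|+L\rho\big)\|p\|\le H_2(x,p).\qquad∎$$

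**Lemma 2.** *Let $w\le q_2$ be a continuous sub-solution of (2) for $(H_2,r_2,q_2)$ on $\mathbb R^n\times[0,h]$, and let $t\ge0$. If $w(x,h)>c>W_2(x,t+h)$, then there is an $x'$ with $w(x',0)>c>W_2(x',t)$.*

*Proof.* Choose continuous nondecreasing $\sigma_1,\sigma_2:\mathbb R\to[0,1]$ with
$$\sigma_1(c)=0,\quad\sigma_1(w(x,h))=1,\quad\sigma_2(W_2(x,t+h))=0,\quad\sigma_2(c)=1.$$
Then $\sigma_1\le\sigma_2$. Let $g:=\max\{w(\cdot,0),r_2\}$.

If no such $x'$ exists, then $W_2(\cdot,t)\ge c$ wherever $g>c$. Hence $\sigma_1\circ g\le\sigma_2\circ W_2(\cdot,t)$. By (F1)–(F3),
$$\begin{aligned}1=\sigma_1(w(x,h))&\le W[H_2;\sigma_1\circ r_2,\sigma_1\circ q_2,\sigma_1\circ g](x,h)\\&\le W[H_2;\sigma_2\circ r_2,\sigma_2\circ q_2,\sigma_2\circ W_2(\cdot,t)](x,h)\\&=\sigma_2(W_2(x,t+h))=0,\end{aligned}$$
which is a contradiction. ∎

### B. Proof of Theorem 1

Set
$$m:=\lceil2M/\eta\rceil,\qquad h:=\frac{2\rho}{m\eta},\qquad N:=\lceil2\sqrt n\,R/\rho\rceil^n.$$
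Since $2M/\eta\le2LR/\eta\le R/\rho$, we have $m\le N$. Also $m\le3M/\eta$ and $N\le(3\sqrt nR/\rho)^n$, so
$$T_0\ge(16\log m+8)Nmh.\tag{8}$$
Using cubes of side $\rho/\sqrt n$, partition $\Omega$ into at most $N$ **cells** of diameter at most $\rho$.

Fix $c\in\mathbb R$. A **witness** is a tuple $(x,y,s,t)$ such that
$$\|x-y\|\le\rho,\qquad0\le s\le t,\qquad W_1(y,s)>c>W_2(x,t).$$
Its **lag** is $\lfloor(t-s)/h\rfloor$. Every witness has $r_1(y)\le r_2(x)<c<q_1(y)$, so $y\in\Omega$.

**Lemma 3.** *Let $(x,y,s,t)$ be a witness.*

*(Step) If $s\ge h$, there is a witness $(x',y',s-h,t-h)$ with $\|x'-y'\|=(\|x-y\|-\rho/m)_+$.*

*(Rewind) Suppose $x=y$. If $y'$ is in the cell of $y$, $0\le s'\le t$, and $W_1(y',s')>c$, then $(x,y',s',t)$ is a witness.*

*(Gap) We have $t<m(t-s)$.*

*Proof.* For the step, let $z$ be affine on $[0,h]$ with $z(h)=y-x$. Take $z(0)$ on the segment from $0$ to $y-x$, with norm $(\|x-y\|-\rho/m)_+$. Then $\|\dot z\|\le\eta/2$. Apply Lemma 1 with $\lambda=1$ and $s_0=s-h$. Lemma 2 then provides $x'$, and we set $y'=x'+z(0)$.

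The rewind property follows from the definition of a witness.

For the gap, note that $t>0$ by (ii). Suppose $t\ge m(t-s)$. Then $\lambda:=s/t\ge1/2$ and $M|\lambda-1|\le\eta/2$. Apply Lemma 1 with $s_0=0$ and $z\equiv y-x$. Since $w(\cdot,0)\le\ell_2$ by (ii), (F1) gives $W_1(y,s)=w(x,t)\le W_2(x,t)$, a contradiction. ∎

Steps preserve the lag, while rewinds to a larger $s'$ reduce it. After a rewind, however, up to $m$ steps may pass before $x=y$ again. We therefore rewind only when the gain reaches a threshold $\theta$.

**Lemma 4 (One round).** *Let $(x,y,s,t)$ be a witness with lag $k$ and $s\ge(N+2)mh$. Let $\theta\in\{1,\dots,m\}$, and assume that $\theta=m$ or $k\le(N+1)m$. Then there is a witness $(x',y',s',t')$ with lag $k'$ such that*
$$s'=s-k'h,\qquad k'\le\Big(1-\frac\theta m\Big)k+\frac\theta m\,(N\theta+m).$$

*Proof.* We say that a witness has *depth* $j$ if its third entry is $s-jh$. Its *cell* is the cell of its second entry. Starting at depth $0$, repeat the following $k$ times.

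1. Let $j$ be the current depth. If the first two entries coincide, and some earlier witness of this round has the same cell and depth at most $j-\theta$, rewind to the second and third entries of that witness.
2. Take a step.

Depths are nonnegative, and the fourth entry never falls below $t-kh\ge s$. Every rewind is therefore allowed. We check below that every step is allowed too.

Call a step a *record* if it ends at a depth larger than all earlier depths. The largest depth attained equals the number of records. Call a step *free* if its iteration began with equal first two entries and included no rewind. Consider any initial part of the round, and let $\nu$ be its number of rewinds.

*Free records.* Records start from strictly increasing depths. If two free records start in the same cell, their depths differ by less than $\theta$, since otherwise the later iteration would have rewound. There are thus at most $N\theta$ free records.

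*Other records.* After $m$ steps without a new rewind, the first two entries coincide. A step that is not free is therefore among the first $m$ steps of the round, or among the first $m$ steps after the most recent rewind. A rewind lowers the depth by at least $\theta$, so the first $\theta$ steps after it are not records.

Adding the two counts gives
$$\#\text{records}\le N\theta+m+(m-\theta)\nu.\tag{9}$$
If $\theta=m$, this bounds the depth by $(N+1)m$. If $k\le(N+1)m$, the same bound is immediate. In both cases the third entry stays at least $h$, so all $k$ steps are allowed.

Let $k'$ be the final depth. The last witness has times $s-k'h$ and $t-kh$, so its lag is $k'$. With $\nu$ now the total number of rewinds, we have
$$k'\le N\theta+m+(m-\theta)\nu,\qquad k'\le k-\theta\nu.$$
Multiply the first inequality by $\theta/m$ and the second by $1-\theta/m$, and add. The terms in $\nu$ cancel. ∎

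*Proof of Theorem 1.*

(Step 1) Suppose the conclusion fails with $T_0\le s\le t$. Choosing $c$ strictly between the two values gives a witness. Apply Lemma 4 with $\theta=m$. Whatever the original lag was, the new lag satisfies $k_1\le(N+1)m\le2Nm$.

(Step 2) While $k_i\ge4N$, apply Lemma 4 with $\theta=\lfloor k_i/(4N)\rfloor$. Then $1\le\theta\le m$ and $\theta\ge k_i/(8N)$. Since $m\le N$, we also have $N\theta+m\le2N\theta\le k_i/2$. Hence
$$k_{i+1}\le k_i-\frac{\theta k_i}{2m}\le k_i-\frac{k_i^2}{16Nm}.\tag{10}$$

(Step 3) We check that these rounds can all be run. After $j$ rounds, the third entry is $s-h\sum_{i=1}^jk_i$. For $i\le j-2$, we have $k_{i+1}\ge4N$, and (10) gives
$$k_i\le16Nm\,\frac{k_i-k_{i+1}}{k_i}\le16Nm\log\frac{k_i}{k_{i+1}}.$$
These logarithms sum to at most $\log m$. The remaining one or two terms are each at most $2Nm$. Thus
$$\sum_{i=1}^jk_i\le(16\log m+4)Nm.$$
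By (8), the third entry after each round is at least $4Nmh\ge(N+2)mh$, as Lemma 4 requires.

(Step 4) By (10), the process ends at a witness $(x',y',s',t')$ with lag less than $4N$. Then $t'-s'<4Nh$, and the gap property gives $s'\le t'<4Nmh$. This contradicts Step 3, and proves the theorem for $s\le t$.

(Step 5) Suppose $T_0\le t\le s$. By (3), $-W_i=W[\tilde H_i;-q_i,-r_i,-\ell_i]$. The ordered pair $(-W_2,-W_1)$ satisfies all the hypotheses of the theorem with the same constants. The case already proved gives $-W_2(x,t)\le-W_1(y,s)$. ∎

### C. Proof of Theorem 2

Let $\mathcal E$ be the largest ellipsoid of the form $\{z\mid z\cdot Pz\le a\}$ contained in the closed ball of radius $\eta/\gamma$ about the origin. On $\partial\mathcal E$, the norm $\|z\|$ is at least a fixed multiple of $\eta$. There is thus $c_1>0$, depending only on $P,\alpha,\gamma$, such that $\eta_1:=c_1\eta$ satisfies
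$$\eta_1\|Pz\|\le\alpha\|z\|^2\qquad(z\in\partial\mathcal E).\tag{11}$$
Define
$$v:=W[H_\kappa+\eta_1\|p\|;r,q,\ell],\qquad w(x,t):=\max_{z\in\mathcal E}v(x+z,t)-\omega(\eta/\gamma).$$

(Step 1) We show that $w\le W^{\kappa'}$. The function $w$ is continuous, with $w\le q$ and $w(\cdot,0)\le\ell$.

Let $w-\varphi$ have a local maximum at $(x,t)$, where $\varphi\in C^1$, $t>0$, and $w(x,t)>r(x)$. Let $z$ attain the maximum defining $w(x,t)$, and put $y=x+z$ and $p=\nabla_x\varphi(x,t)$. Then $r(x)<w(x,t)\le q(x)$ and $r(y)<v(y,t)\le q(y)$, so $x,y\in\Omega$. The function $v-\varphi(\cdot-z,\cdot)$ has a local maximum at $(y,t)$, so
$$\partial_t\varphi(x,t)\le H_\kappa(y,p)+\eta_1\|p\|.\tag{12}$$

For $z'\in\mathcal E$ we have $w(y-z',t)\ge w(x,t)$. Hence $z'\mapsto\varphi(y-z',t)$ has a local minimum over $\mathcal E$ at $z$. It follows that either $p=0$, or $z\in\partial\mathcal E$ and $p$ is a positive multiple of $Pz$.

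In both cases, (5), (11), and homogeneity bound the right side of (12) by $H_{\kappa'}(x,p)$. Thus $w$ is a sub-solution for $(H_{\kappa'},r,q)$, and (F1) gives the claim. Since $0\in\mathcal E$, we obtain
$$v\le W^{\kappa'}+\omega(\eta/\gamma).\tag{13}$$

(Step 2) Take $C$ large enough that $\eta_1\le1$. Replace $M$ by $M+1$, and enlarge $L$ so that $M\le LR$. Set $\rho:=\eta_1/(2L)$.

Apply Theorem 1 with $H_1=H_\kappa$ and $H_2=H_\kappa+\eta_1\|p\|$. The first instance is $(r,q,\ell)$, and the second is obtained by adding $\omega(\rho)$ to each function. This gives
$$W^\kappa(y,s)\le v(x,t)+\omega(\rho)$$
for $\|x-y\|\le\rho$ and $s,t\ge T_0$.

Since $\rho$ and $\eta_1$ are fixed multiples of $\eta$, we can enlarge $C$ so that $\eta/C\le\rho\le C\eta$, $1/\gamma\le C$, and $T_0\le C\eta^{-n}\log(1/\eta)$. Combining the last inequality with (13) proves the theorem. ∎
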